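\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\allowdisplaybreaks

\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\def\R{{\bf R}}
\def\T{{\rm T}}
\def\diag{{\rm diag}}
\def\range{{\rm range}}
\def\F{{\mathcal F}}
\def\muhi{\mu_{\rm hi}}
\def\mulo{\mu_{\rm lo}}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Two exponential lower bounds for wide-neighborhood infeasible
interior-point algorithms, with and without the gap safeguard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical analysis of infeasible interior-point algorithms forbids the
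duality measure to fall much faster than the residuals. Yang removed this
safeguard and argued from numerical experience that it is the main obstacle
to long steps. We study what its removal can gain for algorithms that move
along lines, ellipses or other arcs of bounded order inside a wide
neighborhood. First, the gain can be exponential. On a linear program with
$n$ variables, started from the textbook initial point, three Newton steps
reach the required accuracy, whereas every safeguarded algorithm needs
$2^{\Omega(n)}$ iterations. In fact, without the safeguard every solvable
linear program admits a one-step trajectory after a suitable scaling, so no
fixed instance is hard under all scalings. Second, no scaling computed from
the constraint matrix, even with randomization, gives a bound polynomial in
$n$. We construct a matrix such that, for every distribution of initial
points, some right-hand side and cost vector force $2^{\Omega(n)}$ iterations
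with probability at least $0.99$. This holds for all positive multiples of
the initial point and all search directions that keep the primal and dual
residuals on their initial rays. The two residuals and the duality measure
may rise and fall independently. The instances have exponential encoding
length.
\end{abstract}

{\bf Keywords:} Infeasible interior-point method, arc-search, lower bound,
strongly polynomial algorithm, linear programming.

{\bf AMS subject classifications:} 90C05, 90C51.
\newpage

\section{Introduction}

Interior-point codes for linear programming usually start from a point that
violates the equality constraints. The classical theory of these algorithms
\cite{kmm93,mizuno94,wright97,zhang94} imposes two conditions on the
iterates. The first is centrality: no product $x_is_i$ may be much smaller
than the average $\mu$. The second, which we call the {\it gap safeguard},
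bounds the residuals by a fixed multiple of $\mu$. Yang \cite{yang18}
proposed two arc-search algorithms without the safeguard; see also the recent
implementation \cite{yang26}. On numerical evidence, he identified the
safeguard as the main reason why provably convergent algorithms are slower
than Mehrotra's algorithm \cite{mehrotra92}. This raises two questions. How
many iterations can the safeguard cost? Once it is removed, can the number of
iterations be bounded by a polynomial in the dimension alone?

For feasible algorithms the second question has a negative answer.
Allamigeon, Benchimol, Gaubert and Joswig \cite{abgj18} found linear programs
whose central path cannot be followed by fewer than $2^{\Omega(n)}$ segments
in a wide neighborhood. This was extended to all self-concordant barriers in
\cite{agv22}. The required number of segments is now known to govern the
complexity of path following \cite{adlnv22,dknov26}. An important feature of
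these lower bounds is that they do not depend on the scaling of the
variables.

The situation is different for infeasible algorithms. Without the safeguard
they may move over a whole surface of analytic centers, described by Mizuno,
Todd and Ye \cite{mty95}, and separate primal and dual step sizes add a third
parameter. The surface depends on the initial point, or equivalently on the
scaling. If the matrix may be chosen after the initial point, a lower bound
is immediate: one scales the instance of \cite{abgj18} so that the initial
point is feasible. But an algorithm can rescale the matrix itself, and
Proposition~\ref{onestep} below shows that for {\it every} solvable instance
some scaling reduces the trajectory to a single segment, however large the
initial point is. No fixed instance can therefore give a lower bound that is
independent of scaling. One might hope that a good scaling of the matrix, in
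the spirit of \cite{dhnv20}, or a random initial point, avoids the
exponential behavior.

We answer both questions for algorithms whose search arcs have bounded order
and stay in a wide neighborhood of any prescribed width.
Theorem~\ref{thm1} gives a linear program with $n=5\ell+2$ variables on which
every safeguarded algorithm needs $\Omega(2^{\ell})$ iterations from every
initial point $(\zeta e,0,\zeta e)$ with $\zeta\ge\|(x^*,s^*)\|_\infty$. From
the smallest of these points, three Newton steps suffice when the safeguard
is ignored. Theorem~\ref{thm2} gives one matrix with $n=O(\ell)$ columns that
is hard for every scaling. For each initial point, or each distribution of
initial points, there are $b$ and $c$ that force $\Omega(2^{\ell})$
iterations, in the random case with probability as close to one as desired.
Besides centrality, we assume only that each residual remains a nonnegative
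multiple of its initial value. The bound applies to all positive multiples of
the initial point, to Mehrotra's initial point, and to the homogeneous
self-dual embedding \cite{ytm94}.

Some restrictions should be kept in mind. As in \cite{abgj18}, the data have
exponential encoding length, so the bounds are consistent with the known
weakly polynomial ones. The second algorithm of \cite{yang18} enforces only
positivity, and a run of it is covered only if it happens to stay in the
neighborhood. Two of the three fast steps in Theorem~\ref{thm1} leave the
residuals unchanged, which the algorithms of \cite{yang18} do not do. That
theorem thus measures the cost of the safeguard, not the speed of those
algorithms. None of the complexity bounds of \cite{yang18} is used here.

Our basic system of inequalities is a variant of the one in \cite{abgj18},
which builds on an example of Bezem, Nieuwenhuis and Rodr\'{\i}guez-Carbonell
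\cite{bnr08}. We analyze it by a standard comparison argument
\cite{adlnv22,vy96}. That a moving right-hand side can cause exponentially
many changes of the optimal basis goes back to Murty \cite{murty80}. The new
device is a block that measures its own infeasibility and uses it to drive
this system. It can be adapted to any scaling by changing only $b$ and $c$.

Section 2 defines the class of algorithms. Section 3 analyzes the basic
system. Sections 4 and 5 prove the two theorems. Section 6 shows that the
usual implementation choices are covered, and Section 7 concludes.

\section{Problem Descriptions}

We study the pair of linear programs
\begin{equation}
\min\{c^{\T}x:\ Ax=b,\ x\ge0\},\qquad
\max\{b^{\T}\lambda:\ A^{\T}\lambda+s=c,\ s\ge0\},
\label{LP}
\end{equation}
where $A\in\R^{m\times n}$ has full row rank. We write $e$ for the vector of
ones, $x\circ s$ for the componentwise product, $\|\cdot\|$ for the Euclidean
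norm, and
\[
r_b=Ax-b,\qquad r_c=A^{\T}\lambda+s-c,\qquad \mu=x^{\T}s/n .
\]
The values at the initial point $(x^0,\lambda^0,s^0)$ are $r_b^0$, $r_c^0$
and $\mu_0$. An {\it $\epsilon$-solution} is a point with $(x,s)\ge0$ and
$\|r_b\|,\|r_c\|,\mu\le\epsilon$. For $\theta\in(0,1)$, the wide neighborhood
of \cite{yang18} is
\[
\F_1(\theta)=\{(x,\lambda,s):\ (x,s)>0,\ x\circ s\ge\theta\mu e\}.
\]
The gap safeguard with parameter $\beta\ge1$ is the inequality
\begin{equation}
\|(r_b,r_c)\|\le\beta\,\|(r_b^0,r_c^0)\|\,\mu/\mu_0 .
\label{guard}
\end{equation}

An {\it arc of order $d$} is a continuous curve, defined on a compact
interval, on which every linear function of $x$ and every linear function of
$s$ either vanishes identically or has at most $d$ zeros. A segment has order
one, and a polynomial curve of degree $d$ has order $d$. The ellipse
\[
x(\alpha)=x-\dot x\sin(\alpha)+\ddot x(1-\cos(\alpha)),\qquad
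0\le\alpha\le\pi/2,
\]
used in \cite{yang18}, with $s(\alpha)$ of the same form, has order two. A
{\it trajectory} is a continuous curve made of finitely many arcs of order
$d$. Each arc counts as one iteration. We place no restriction on how the
arcs are computed.
\newline\newline
{\bf Assumption 1:}
\begin{itemize}
\item[] {\it The trajectory lies in $\F_1(\theta)$.}
\end{itemize}
{\bf Assumption 2:}
\begin{itemize}
\item[] {\it Along the trajectory, $r_b=\nu_pr_b^0$ and $r_c=\nu_dr_c^0$,
where $\nu_p$ and $\nu_d$ are continuous nonnegative functions equal to one
at the initial point.}
\end{itemize}

Assumption 2 is the usual consequence of applying Newton's method to linear
equations. It does not relate $\nu_p$, $\nu_d$ and $\mu$ to each other, and
it does not require them to be monotone. The following observation shows how
much freedom this leaves.

\begin{proposition}
If (\ref{LP}) has an optimal solution, there are $u,v>0$ with $u\circ v=e$
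such that the following holds for every $\zeta>0$. The segment from
$(\zeta u,0,\zeta v)$ to a suitable optimal solution, with its endpoint
excluded, satisfies Assumption 2 and $x\circ s=\mu e$.
\label{onestep}
\end{proposition}
\begin{proof}
Let $(x^*,\lambda^*,s^*)$ be strictly complementary. Put $u_i=x_i^*$ if
$x_i^*>0$, put $u_i=1/s_i^*$ otherwise, and let $v_i=1/u_i$. Then
\[
\bigl(\nu\zeta u+(1-\nu)x^*\bigr)\circ\bigl(\nu\zeta v+(1-\nu)s^*\bigr)
=\bigl(\nu^2\zeta^2+\nu(1-\nu)\zeta\bigr)e,
\]
and the residuals at this point of the segment are $\nu(r_b^0,r_c^0)$.
\end{proof}

On this segment $\mu/(\nu\mu_0)$ tends to $1/\zeta$. For an infeasible
initial point, the safeguard therefore excludes it when $\zeta>\beta$.

\section{A Zigzag System for Linear Programming}

Fix $\theta\in(0,1)$ and integers $\ell\ge1$ and $n\ge5\ell+1$. Our linear
programs will have $n$ variables and will be assembled from {\it blocks},
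which are triples $(A,b,c)$ with at most $n$ columns. A pair $(x,s)>0$ is an
{\it $(f,g,\mu)$-point} of a block if
\begin{equation}
Ax=b+Af,\quad s-c-g\in\range(A^{\T}),\quad
x\circ s\ge\theta\mu e,\quad x^{\T}s\le n\mu .
\label{point}
\end{equation}
The vectors $f$ and $g$ describe the infeasibility. The number $\mu$ plays
the role of the duality measure of the whole program.

\begin{lemma}
Let $(x,s)$ be an $(f,g,\mu)$-point. Let $x'\ge0$ satisfy $Ax'=Ax$, and put
$\Delta=(c+g)^{\T}(x'-x)$. Then
\[
\Delta\ge-n\mu\qquad\mbox{and}\qquad
x'\le\frac{n\mu+\Delta}{\theta\mu}\,x .
\]
\label{compare}
\end{lemma}
\begin{proof}
We have $\Delta=s^{\T}(x'-x)$, so $0\le s_ix_i'\le s^{\T}x'\le n\mu+\Delta$.
Now use $s_i\ge\theta\mu/x_i$.
\end{proof}

Define the constants
\[
E=\lceil 8\cdot5^{\ell}n/\theta\rceil,\qquad \Gamma=E^{2^{\ell}},\qquad
\delta=\Gamma^{-4},\qquad \gamma_j=E^{-2^{\ell-j}}\quad(1\le j\le\ell).
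\]
The {\it zigzag system} has the $5\ell+1$ variables $y_0$ and
$y_j,z_j,p_j,q_j,w_j$ for $1\le j\le\ell$. With the constant $z_0=1$, its
equations are
\begin{subequations}
\label{zig}
\begin{align}
y_j+p_j&=y_{j-1}+h_j,\label{ziga}\\
y_j+q_j&=z_{j-1}+h_j',\label{zigb}\\
z_j+w_j&=\gamma_j(y_{j-1}+z_{j-1})+h_j'',\label{zigc}
\end{align}
\end{subequations}
for $1\le j\le\ell$. We write the system with $h=h'=h''=0$ as $A_Zx=b_Z$.
Throughout this section $\|f\|_\infty\le\delta$, and a {\it solution} is a
solution of $A_Zx=b_Z+A_Zf$. This is (\ref{zig}) with
$|h_j|,|h_j'|,|h_j''|\le4\delta$. We call $y_0$ the {\it input}.

For real $t$, put $Y_0(t)=t$, $Z_0(t)=1$, and
\[
Y_j=\min\{Y_{j-1}+h_j,\ Z_{j-1}+h_j'\},\qquad
Z_j=\gamma_j(Y_{j-1}+Z_{j-1})+h_j'' .
\]
Let $\bar x(t)$ be the solution with $y_j=Y_j(t)$ and $z_j=Z_j(t)$. Its
entries $p_j,q_j,w_j$ are nonnegative.

\begin{lemma}
The following statements hold.
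\begin{itemize}
\item[(a)] The functions $Y_j$ and $Z_j$ are nondecreasing and $1$-Lipschitz.
\item[(b)] Let $x\ge0$ be a solution. Then $y_j\le Y_j(y_0)$ and
$z_j\le Z_j(y_0)$, and $\bar x(t)\ge0$ for all $t\ge y_0$. Moreover,
$\|x\|_\infty\le y_0+2$.
\item[(c)] Any two solutions satisfy
$\|x'-x\|_1\le5\sum_{j=0}^{\ell}(|y_j'-y_j|+|z_j'-z_j|)$.
\end{itemize}
\label{basic}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow by induction on $j$, using $2\gamma_j\le1$ and
$4\ell\delta\le1$. For (c), each of $p_j,q_j,w_j$ is determined by its own
equation, and each $y_j$ or $z_j$ occurs in at most four equations, with
coefficients of absolute value at most one.
\end{proof}

The next lemma shows that $Z_\ell/Y_\ell$ oscillates as the input runs
through the values $t_k=E^{2k}/\Gamma$, $0\le k\le2^\ell$. Note that
$t_0=1/\Gamma$ and $t_{2^\ell}=\Gamma$.

\begin{lemma}
We have $\bar x(t)\ge0$ for $t\ge\Gamma^{-2}$. At $t=t_k$, we have
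$Z_\ell>(n/\theta)Y_\ell$ if $k$ is even, and $Y_\ell>(n/\theta)Z_\ell$ if
$k$ is odd.
\label{oscillate}
\end{lemma}
\begin{proof}
Let $t\ge\Gamma^{-2}$, $m_j=\min\{Y_j,Z_j\}$ and $m_j'=\max\{Y_j,Z_j\}$. We
claim that $m_j\ge2^{-j}\gamma_1\cdots\gamma_j\Gamma^{-2}$. This is true for
$j=0$. Suppose that it holds for $j-1$. Since
$\gamma_1\cdots\gamma_\ell\ge1/\Gamma$, we get
$\gamma_jm_{j-1}\ge2^{-\ell}\Gamma^{-3}\ge8\delta$. The perturbations at
level $j$ are thus at most $\gamma_jm_{j-1}/2$ in absolute value, and
\begin{equation}
\tfrac12m_{j-1}\le Y_j\le\tfrac32m_{j-1},\qquad
\gamma_jm_{j-1}'\le Z_j\le\tfrac52\gamma_jm_{j-1}' .
\label{sandwich}
\end{equation}
This proves the claim and the first assertion.

Put $\rho_j=\log_E(Z_j/Y_j)$. By (\ref{sandwich}), $\rho_j$ differs from
$|\rho_{j-1}|-2^{\ell-j}$ by at most $\log_E5$. Define $\bar\rho_0=\rho_0$
and $\bar\rho_j=|\bar\rho_{j-1}|-2^{\ell-j}$. Then
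$|\rho_\ell-\bar\rho_\ell|\le\ell\log_E5$. At $t=t_k$ we have
$\bar\rho_0=2^\ell-2k$. Hence $\bar\rho_1=2^{\ell-1}-2k'$, where
$k'=\min\{k,2^\ell-k\}$ has the parity of $k$ and lies in $[0,2^{\ell-1}]$.
Repeating this step gives $\bar\rho_\ell=(-1)^k$. The second assertion
follows from $E/5^\ell>n/\theta$.
\end{proof}

We call a solution $x\ge0$ {\it saturated} if
\[
Y_\ell(y_0)\le(n/\theta)y_\ell\qquad\mbox{and}\qquad
Z_\ell(y_0)\le(n/\theta)z_\ell .
\]

\begin{proposition}
Consider a part of a trajectory and a fixed subvector of $x$ or of $s$.
Multiply this subvector by a fixed positive diagonal matrix and by a positive
continuous scalar function. Suppose that the result is at every point a
saturated solution, for some $f$ that may vary. If its input is at least
$\Gamma$ at the beginning and at most $1/\Gamma$ at the end, then the
trajectory has at least $2^\ell/d$ arcs.
\label{count}
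\end{proposition}
\begin{proof}
By continuity, the input takes the values $t_{2^\ell},\ldots,t_0$ in this
order. When $y_0=t_k$ with $k$ even, saturation and Lemmas~\ref{basic}
and~\ref{oscillate} give $z_\ell\ge(\theta/n)Z_\ell>Y_\ell\ge y_\ell$. When
$k$ is odd, they give $y_\ell>z_\ell$. Thus a fixed linear function of $x$,
or of $s$, alternates in sign at $2^\ell+1$ points. After each of the first
$2^\ell$ points, take the next zero of the function. These zeros are
distinct, and each lies on an arc on which the function does not vanish
identically. Such an arc contains at most $d$ of them.
\end{proof}

It remains to force the input from $\Gamma$ down to $1/\Gamma$. Our first
block does this through the duality measure. The {\it gap block} is
$(A_Z,b_Z,c_Z)$, where
\[
c_Z^{\T}x=5\ell y_0-\sum_{j=1}^{\ell}(y_j+z_j).
\]
Put $\muhi=3n\Gamma/\theta$ and $\mulo=1/(2n\Gamma)$.

\begin{proposition}
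The gap block and its dual are strictly feasible. Let $(x,s)$ be an
$(f,g,\mu)$-point of it with $\|f\|_\infty,\|g\|_\infty\le\delta$. Then $x$
is saturated. If $\mu\ge\muhi$, then $y_0\ge\Gamma$. If $\mu\le\mulo$, then
$y_0\le1/\Gamma$.
\label{gapblock}
\end{proposition}
\begin{proof}
Let $\varphi(t)=(c_Z+g)^{\T}\bar x(t)$. By Lemma~\ref{basic}(a) and (c), the
slopes of $\varphi$ differ from $5\ell$ by at most
$2\ell+5\delta(2\ell+1)\le4\ell$. They therefore lie between $1$ and $2n$.
For any solution $x\ge0$, put
\begin{equation}
W=\sum_{j=1}^{\ell}\bigl(Y_j(y_0)-y_j+Z_j(y_0)-z_j\bigr).
\label{deficit}
\end{equation}
By Lemma~\ref{basic}(b) and (c),
\begin{equation}
\varphi(y_0)-(c_Z+g)^{\T}x\le-W+5\delta W\le0 .
\label{best}
\end{equation}

We apply Lemma~\ref{compare} three times. First take $x'=\bar x(y_0)$. Then
$\Delta\le0$, so $x'\le(n/\theta)x$, and $x$ is saturated. Next take
$x'=\bar x(y_0+\mu)$. Then $\Delta\le2n\mu$, so
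$\mu\le y_0+\mu\le3ny_0/\theta$. Finally, if $y_0\ge\Gamma^{-2}$, take
$x'=\bar x(\Gamma^{-2})$. Then $-n\mu\le\Delta\le-(y_0-\Gamma^{-2})$.
Altogether,
\[
\frac{\theta\mu}{3n}\le y_0\le\Gamma^{-2}+n\mu,
\]
which gives both implications.

Now let $f=g=0$. Every positive input extends to a positive solution, by
choosing $y_j$ and $z_j$ successively as half of their upper bounds. By
(\ref{best}), feasible points satisfy $c_Z^{\T}x\ge\varphi(0)+y_0$. By
Lemma~\ref{basic}(b) the optimal set is nonempty and bounded, so the dual is
strictly feasible.
\end{proof}

\section{Lower Bound 1}

This section compares algorithms with and without the safeguard. Let
$n=5\ell+2$ and fix $\beta\ge1$. We rescale the gap block and add one
variable.

Replace $b_Z$ by $b_Z+A_Zf^0$ and $c_Z$ by $c_Z+g^0$, where the entries of
$f^0$ and $g^0$ lie in $(0,\delta/2)$. The block and its dual remain
feasible. For every basis, the basic variables are nonconstant affine
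functions of $f^0$, and the nonbasic reduced costs are nonconstant affine
functions of $g^0$. We can therefore choose $f^0$ and $g^0$ so that an
optimal basis $B$, with complement $N$, has basic values $\bar b>0$ and
reduced costs $\bar c>0$. Marking the variables of this block by a tilde, we
can write its primal and dual equations as
\[
\tilde x_B+H_0\tilde x_N=\bar b,\qquad \tilde s_N-H_0^{\T}\tilde s_B=\bar c .
\]
For a large parameter $\kappa$, substitute
\begin{equation}
x_B=\tilde x_B/\bar b,\quad x_N=\kappa\,\bar c\circ\tilde x_N,\quad
s_B=\kappa\,\bar b\circ\tilde s_B,\quad s_N=\tilde s_N/\bar c,
\label{rescale}
\end{equation}
where division is componentwise. Every product $x_is_i$ equals
$\kappa\tilde x_i\tilde s_i$. Put
\[
H=\kappa^{-1}\diag(\bar b)^{-1}H_0\,\diag(\bar c)^{-1},\qquad
C_1=2\|(\bar b,\bar c)\|_\infty,
\]
fix $C_2\ge\max\{1,6\sqrt n\,\beta C_1\muhi/\delta\}$, and let
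$\zeta_*=C_2\kappa$. Our linear program is
\begin{equation}
\min\ e^{\T}x_N\quad\mbox{subject to}\quad
x_0=\zeta_*,\quad x_B+Hx_N=e,\quad x\ge0 .
\label{LP1}
\end{equation}
We take $\kappa$ so large that $\|H\|\le1$, $\kappa\ge\muhi$ and
$\kappa\mulo\ge9n$. The primal-dual optimal solution is unique. Its nonzero
entries are $x_0^*=\zeta_*$, $x_B^*=e$ and $s_N^*=e$. Hence
$\zeta_*=\|(x^*,s^*)\|_\infty$. For $\zeta\ge\zeta_*$, the initial point
$(\zeta e,0,\zeta e)$ satisfies
\begin{equation}
\mu_0=\zeta^2,\qquad \|(r_b^0,r_c^0)\|\le3\sqrt n\,\zeta .
\label{init}
\end{equation}

\begin{lemma}
Let $\zeta\ge\zeta_*$. A trajectory for (\ref{LP1}) that starts at
$(\zeta e,0,\zeta e)$, satisfies Assumption 1 and (\ref{guard}) at all its
points, and ends with $\mu\le9n$ has at least $2^\ell/d$ arcs.
\label{slow}
\end{lemma}
\begin{proof}
We have $\mu_0\ge\kappa\muhi$, and $\mu\le\kappa\mulo$ at the end. Consider
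the part of the trajectory that begins at the last point with
$\mu=\kappa\muhi$. On this part, (\ref{guard}) and (\ref{init}) give
\[
\|(r_b,r_c)\|\le3\sqrt n\,\beta\kappa\muhi/\zeta\le\delta/(2C_1).
\]
The vector $x_B+Hx_N-e$ is a subvector of $r_b$, and
$s_N-H^{\T}s_B-e=(r_c)_N-H^{\T}(r_c)_B$. Both have norm at most $\delta/C_1$.
Undoing (\ref{rescale}), we find that $(\tilde x,\tilde s)$ is an
$(f,g,\mu/\kappa)$-point of the gap block, with
\[
f=f^0+\bigl(\bar b\circ(x_B+Hx_N-e),\,0\bigr),\qquad
g=g^0+\bigl(0,\,\bar c\circ(s_N-H^{\T}s_B-e)\bigr).
\]
These vectors satisfy $\|f\|_\infty,\|g\|_\infty\le\delta$.
Propositions~\ref{gapblock} and~\ref{count} complete the proof.
\end{proof}

The fast trajectory uses the Newton system
\begin{equation}
A\Delta x=-\chi r_b,\qquad A^{\T}\Delta\lambda+\Delta s=-\chi r_c,\qquad
s\circ\Delta x+x\circ\Delta s=-x\circ s .
\label{newton}
\end{equation}
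For $\chi=1$ this gives the affine scaling direction. For $\chi=0$ it reduces
the duality measure and leaves the residuals unchanged.

\begin{algorithm} {\ } \\
Initial point: $(\zeta e,0,\zeta e)$ with $\zeta=\zeta_*$.
\begin{itemize}
\item[] Step 1: Solve (\ref{newton}) with $\chi=0$ and take the step size
$1-\zeta^{-2/3}$.
\item[] Step 2: Solve (\ref{newton}) with $\chi=1$ and take the step size
$1-\zeta^{-1}$.
\item[] Step 3: Solve (\ref{newton}) with $\chi=0$ and take the step size
$1-\zeta^{-1/2}$.
\end{itemize}
\label{three}
\end{algorithm}

\begin{lemma}
For sufficiently large $\kappa$, the three segments of Algorithm~\ref{three}
lie in $\F_1(1/3)$ and satisfy Assumption 2. They end with
$\|(r_b,r_c)\|\le3\sqrt n$ and $\mu\le1$.
\label{fast}
\end{lemma}
\begin{proof}
The residuals change only in Step 2, where they are divided by $\zeta$. This
gives Assumption 2 and, by (\ref{init}), the final bound on the residuals.

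In the rest of the proof, $\kappa$ tends to infinity and all other constants
are fixed. Put
\[
P=(x_0,x_B,s_N),\qquad Q=(s_0,s_B,x_N),\qquad P^*=(\zeta,e,e),
\]
so that $P\circ Q=x\circ s$. Define the matrix ${\mathcal H}$ by
${\mathcal H}Q=(0,Hx_N,-H^{\T}s_B)$. Then $\|{\mathcal H}\|=O(1/\zeta)$.
Eliminating $\Delta\lambda$ from (\ref{newton}) gives
$\Delta P+{\mathcal H}\Delta Q=-\chi(P+{\mathcal H}Q-P^*)$, and hence
\begin{subequations}
\begin{gather}
\Delta Q/Q=-e-\Delta P/P,\label{dQ}\\
\bigl(I-{\mathcal H}\diag(Q/P)\bigr)\Delta P
=(1-\chi){\mathcal H}Q+\chi(P^*-P).\label{dP}
\end{gather}
\end{subequations}
The first row of ${\mathcal H}$ is zero, so $P_0=\zeta$ throughout. Below,
$\alpha$ runs from zero to the step size, and all estimates are uniform in
$\alpha$.

In Step 1, (\ref{dP}) gives $\Delta P=O(1)$. Thus $P(\alpha)=\zeta e+O(1)$
and $Q(\alpha)=(1-\alpha)\zeta e+O(1)$. Since
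$(1-\alpha)\zeta\ge\zeta^{1/3}$, all entries are positive and all products
agree up to a factor $1+o(1)$. The step ends with $P=\zeta e+O(1)$ and
$Q=\zeta^{1/3}e+O(1)$.

In Step 2, $\|{\mathcal H}\diag(Q/P)\|=O(\zeta^{-5/3})$, so
$\Delta P=P^*-P+O(\zeta^{-2/3})$. By (\ref{dQ}), $\Delta Q_0=-Q_0$, and
$\Delta Q_i/Q_i=O(1/\zeta)$ for $i\ne0$. All entries remain positive. Up to
factors $1+o(1)$, the products are
\[
(1-\alpha)\zeta\cdot\zeta^{1/3}\quad\mbox{for } i=0,\qquad
\bigl((1-\alpha)\zeta+\alpha\bigr)\zeta^{1/3}\quad\mbox{for } i\ne0 .
\]
Since $(1-\alpha)\zeta\ge1$, they agree up to a factor $2+o(1)$. The step
ends with $P\ge e$, $Q=O(\zeta^{1/3})$ and $\mu=O(\zeta^{1/3})$.

In Step 3, (\ref{dP}) gives $\Delta P=O(\zeta^{-2/3})$, so
$\Delta Q/Q=-e+O(\zeta^{-2/3})$. Since $1-\alpha\ge\zeta^{-1/2}$, each $P_i$
is multiplied by $1+o(1)$ and each $Q_i$ by $(1-\alpha)(1+o(1))$. The
products still agree up to a factor $2+o(1)$, and the final duality measure
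is $O(\zeta^{-1/6})$.
\end{proof}

Finally, divide $b$, $c$ and all the points by $3\sqrt n$. This divides the
residuals by $3\sqrt n$ and the duality measure by $9n$, and it preserves
$\F_1(\theta)$, (\ref{guard}) and (\ref{newton}). Lemmas~\ref{slow}
and~\ref{fast} yield our first result.

\begin{theorem}
For all $\ell\ge1$, $\theta\in(0,1/3]$ and $\beta\ge1$, there is a linear
program with $n=5\ell+2$ variables and a unique primal-dual optimal solution
such that the following statements hold with
$\zeta_*=\|(x^*,s^*)\|_\infty$.
\begin{itemize}
\item[(a)] For every $\zeta\ge\zeta_*$, every trajectory from
$(\zeta e,0,\zeta e)$ to a $1$-solution that lies in $\F_1(\theta)$ and
satisfies the safeguard (\ref{guard}) has at least $2^\ell/d$ arcs.
\item[(b)] Three Newton steps of the form (\ref{newton}) lead from
$(\zeta_*e,0,\zeta_*e)$ to a $1$-solution along a trajectory in
$\F_1(\theta)$.
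\end{itemize}
\label{thm1}
\end{theorem}

\section{Lower Bound 2}

Algorithm~\ref{three} avoids the oscillation by lowering $\mu$ while the
residuals are too large for Proposition~\ref{gapblock} to apply. To prevent
this, we construct a block whose input is driven by the primal residual. The
difficulty is that the residual also perturbs the zigzag system directly, and
the algorithm decides which variables are perturbed most. We therefore use
two copies of the system, each of which can drive the other.

Partition the variables of the zigzag system into
\[
N_1=\{y_0,\ldots,y_\ell,z_1,\ldots,z_\ell\},\quad
N_2=\{p_1,\ldots,p_\ell,w_1,\ldots,w_\ell\},\quad
N_3=\{q_1,\ldots,q_\ell\}.
\]
For each $k$, the columns of $A_Z$ outside $N_k$ have full row rank. Indeed,
(\ref{ziga}), (\ref{zigb}) and (\ref{zigc}) can be solved level by level for
$(p_j,q_j,w_j)$, for $(y_j,q_j,z_j)$, or for $(p_j,y_j,w_j)$. Hence there is
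a constant $K_0\ge1$ such that, for each $k$ and each $f$ with
$\|f\|_\infty\le1$, some vector $\tilde f$ satisfies
\begin{equation}
A_Z\tilde f=A_Zf,\qquad \tilde f=0\ \mbox{on } N_k,\qquad
\|\tilde f\|_\infty\le K_0 .
\label{lift}
\end{equation}
Put
\[
M=\frac{2\Gamma}{\delta},\quad K_1=3nK_0+2,\quad K_2=K_1+2+3n^2\Gamma,\quad
\delta'=\frac{1}{10n(K_2+1)} .
\]

The {\it residual block} has $10\ell+8$ variables, and we now assume
$n\ge10\ell+8$. The variables are those of two copies of the zigzag system
and six more, $a_{ik}$ for $i\in\{1,2\}$ and $k\in\{1,2,3\}$. Let the
{\it group} $J_{ik}$ consist of $a_{ik}$ and the variables $N_k$ of copy
$3-i$. The six groups partition the variables. The matrix of the block
consists of $A_Z$ for each copy and of the six rows
\begin{equation}
\frac1M\,y_0^{(i)}+\sum_{j\in J_{ik}}x_j,
\label{sensor}
\end{equation}
where $y_0^{(i)}$ is the input of copy $i$. We call (\ref{sensor}) row
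$(i,k)$. Each $a_{ik}$ occurs only in its own row, so the matrix has full row
rank.

The right-hand side and the cost depend on one {\it selected group}. By
symmetry, it suffices to describe them when this group is $J=J_{1k}$.
\begin{itemize}
\item Copy 1, called the {\it active} copy, has right-hand side $b_Z$. Its
variables $N_1$ have cost $-1$. All other variables of the block have cost
zero.
\item Copy 2 has right-hand side $A_Z\pi$, where $\pi$ equals zero on $N_k$
and $2K_0$ elsewhere.
\item Row $(1,k)$ has right-hand side $\Gamma^{-2}/M$. The other two rows
$(1,k')$ have right-hand side $K_1$. The three rows $(2,k')$ have right-hand
side $K_2$.
\end{itemize}

\begin{proposition}
The residual block and its dual are strictly feasible. Let $(x,s)$ be an
$(f,g,\mu)$-point of it with $0\le f\le\delta e$, $\|g\|_\infty\le\delta'$
and $n\mu\le1$. Let $y_0$ be the input of the active copy. Then
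\begin{itemize}
\item[(a)] $y_0\le\Gamma^{-2}+nM\|f\|_\infty$;
\item[(b)] the active copy is saturated;
\item[(c)] if $f_j=\delta$ for some $j$ in the selected group, then
$y_0\ge\Gamma$.
\end{itemize}
\label{resblock}
\end{proposition}
\begin{proof}
Row $(1,k)$ of $Ax=b+Af$, multiplied by $M$, reads
\begin{equation}
y_0+M\sum_{j\in J}x_j=t^*,\qquad\mbox{where}\quad
t^*=\Gamma^{-2}+f_{y_0}+M\sum_{j\in J}f_j .
\label{drive}
\end{equation}
This proves (a). It also shows that $t^*\le2n\Gamma+1$ and $t^*/M\le1$.

The vector $f$ increases the right-hand side of each row (\ref{sensor}) by an
amount between $0$ and $n\delta\le1$. Consider any nonnegative values of the
variables other than $a_{21},a_{22},a_{23}$ that satisfy all the equations
except the rows $(2,k')$. The rows $(1,k')$ bound the variables $a_{1k'}$ and
those of copy 2 by $K_1+1$. Lemma~\ref{basic}(b) bounds those of copy 1 by
$3n\Gamma$. By the choice of $K_2$, the rows $(2,k')$ then determine values
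$a_{2k'}\ge1$. Consequently these three rows never obstruct feasibility, and
all nonnegative solutions of $Ax=b+Af$ have entries at most $K_2+1$.

For (b), obtain $x'$ from $x$ by replacing the active copy with $\bar x(y_0)$
and recomputing the $a_{2k'}$. The rows $(1,k')$ are unaffected, so $x'\ge0$
and $Ax'=Ax$. With $W$ as in (\ref{deficit}), Lemma~\ref{basic}(c) gives
$\|x'-x\|_1\le10W$. Thus $\Delta\le-W+10\delta'W\le0$, and
Lemma~\ref{compare} gives saturation.

For (c), note that $t^*\ge M\delta=2\Gamma$. Define $x'$ as follows. Copy 1
is $\bar x(t^*)$. Copy 2 is $\pi+\tilde f$, where $\tilde f$ is given by
(\ref{lift}) for the part of $f$ on copy 2. Finally, $a_{1k}=0$. Then $x'$
vanishes on $J$, so (\ref{drive}) holds. The entries of copy 2 lie in
$[0,3K_0]$, so the other rows $(1,k')$ determine values $a_{1k'}\ge1$. Hence
$x'\ge0$ and $Ax'=Ax$. By Lemma~\ref{basic}(a) and (b), no variable of cost
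$-1$ is smaller in $x'$ than in $x$. Lemma~\ref{compare} now gives
\[
-1\le-n\mu\le\Delta\le-(t^*-y_0)+\delta'n(K_2+1)\le-(t^*-y_0)+1 .
\]
Therefore $y_0\ge2\Gamma-2\ge\Gamma$.

It remains to check strict feasibility. Let $\tilde e$ be given by
(\ref{lift}) for the vector $e$. For small $t>0$, set copy 2 equal to
$\pi+t(e-\tilde e)$ and put $a_{1k}=t$. Row $(1,k)$ then gives a positive
input, which extends to a positive solution for copy 1. The remaining
variables $a_{ik'}$ are positive as above. The feasible set is bounded, so
the dual is strictly feasible as well.
\end{proof}

The dual residual is handled by exchanging the roles of $x$ and $s$. The
{\it mirror} of a block $(A,b,c)$ is $(A^\circ,A^\circ c,c^\circ)$, where the
rows of $A^\circ$ form a basis of the null space of $A$, and $Ac^\circ=b$.
The matrix $A^\circ$ depends only on $A$. By (\ref{point}), $(x,s)$ is an
$(f,g,\mu)$-point of the mirror if and only if $(s,x)$ is a $(g,f,\mu)$-point
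of the original block.

We can now assemble the linear program. Fix an integer $G\ge1$ and let
\[
n=(2G+1)(10\ell+8).
\]
For an integer $R\ge1$, choose an integer
$\Lambda\ge\max\{R/\delta',\,nR^2\muhi\}$ and put
$\epsilon=1/(16nMR\Gamma)$. The first half of the program is the direct sum
of
\begin{itemize}
\item $G$ residual blocks, with their costs multiplied by $\Lambda$;
\item the gap block, with its right-hand side and cost multiplied by $R$;
\item a {\it gauge block} with three variables of cost one and the equations
$x_1=1$ and $x_2-x_3=4R^3$.
\end{itemize}
The second half consists of the mirrors of a second such list. There are $n$
variables in total, and the program and its dual are strictly feasible. The
matrix depends only on $\ell$, $G$ and $\theta$. The number $R$ and the $2G$
selected groups enter only through $b$ and $c$.

The {\it spread} of a positive vector is the ratio of its largest entry to
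its smallest. We say that positive vectors $(u,v)$ {\it match} the program if
\begin{itemize}
\item both have spread at most $R$;
\item in some residual block of the first half, the maximum of $u$ over the
block is attained in the selected group;
\item in some mirrored residual block, the same holds for $v$.
\end{itemize}
Multiplying $u$ or $v$ by a positive number preserves these conditions. Given
a matching pair, we fix two such blocks and normalize $u$ and $v$ so that the
two maxima equal $\delta$.

\begin{lemma}
Let $(u,v)$ be a normalized matching pair. Suppose that on a part of a
trajectory there are continuous functions $\tau_p,\tau_d>0$ and
$\eta,\xi\ge0$ such that $(x/\tau_p,s/\tau_d)$ is an
$(\eta u,\xi v,\hat\mu)$-point of the program, where
$\hat\mu=\mu/(\tau_p\tau_d)$. Suppose that $\max\{\eta,\xi\}\ge1$ at the
beginning, and that at the end
\begin{equation}
\|\eta u\|_\infty\le8R\epsilon,\qquad\|\xi v\|_\infty\le8R\epsilon,\qquad
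\hat\mu\le4\epsilon .
\label{end}
\end{equation}
Then the trajectory has at least $2^\ell/d$ arcs.
\label{box}
\end{lemma}
\begin{proof}
Put $\omega=\max\{\eta,\ \xi,\ \hat\mu/(R^2\muhi)\}$. Then $\omega\ge1$ at
the beginning. Since $8R\epsilon<\delta$ and $4\epsilon\le\mulo$, we have
$\omega<1$ at the end. Restrict attention to the part that begins at the last
point with $\omega=1$. There $\omega\le1$, and the bound on the spreads gives
$\|\eta u\|_\infty,\|\xi v\|_\infty\le R\delta$.

Write $\hat x=x/\tau_p$ and $\hat s=s/\tau_d$. Restricting all vectors to the
block in question, we obtain the following points of the unscaled blocks.
\begin{itemize}
\item[(i)] In the block matched by $u$, the pair $(\hat x,\hat s/\Lambda)$ is
an $(\eta u,\xi v/\Lambda,\hat\mu/\Lambda)$-point.
\item[(ii)] In the block matched by $v$, the pair $(\hat s,\hat x/\Lambda)$
is a $(\xi v,\eta u/\Lambda,\hat\mu/\Lambda)$-point of the residual block
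before mirroring.
\item[(iii)] In the gap block, the pair $(\hat x/R,\hat s/R)$ is an
$(\eta u/R,\xi v/R,\hat\mu/R^2)$-point.
\end{itemize}
By the choice of $\Lambda$, Proposition~\ref{resblock} applies to (i) and
(ii), and Proposition~\ref{gapblock} applies to (iii). The three
corresponding zigzag systems are therefore saturated on the whole part.

At the end, all three inputs are at most $1/\Gamma$, because
$nM\cdot8R\epsilon=1/(2\Gamma)$ and $\hat\mu\le\mulo$. At the beginning, one
of the equalities $\eta=1$, $\xi=1$ and $\hat\mu=R^2\muhi$ holds.
Accordingly, the input in (i), (ii) or (iii) is at least $\Gamma$. Apply
Proposition~\ref{count} to that system.
\end{proof}

\begin{lemma}
Suppose that $(x^0,s^0)$ matches the program, and let $\lambda^0$ be
arbitrary. Every trajectory from $(x^0,\lambda^0,s^0)$ to an
$\epsilon$-solution that satisfies Assumptions 1 and 2 has at least
$2^\ell/d$ arcs.
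\label{matched}
\end{lemma}
\begin{proof}
Assumption 2 gives
\[
Ax=(1-\nu_p)b+\nu_pAx^0,\qquad s-(1-\nu_d)c-\nu_ds^0\in\range(A^{\T}).
\]
Let $(u,v)$ be the normalization of $(x^0,s^0)$. Where $\nu_p,\nu_d<1$, put
$\tau_p=1-\nu_p$ and $\tau_d=1-\nu_d$, and define $\eta$ and $\xi$ by
$\eta u=\nu_px^0/\tau_p$ and $\xi v=\nu_ds^0/\tau_d$. By Assumption 1,
$(x/\tau_p,s/\tau_d)$ is then an $(\eta u,\xi v,\hat\mu)$-point.

At the last point, the two rows of the gauge block give
\begin{equation}
\nu_p|x_1^0-1|\le2\epsilon,\qquad\nu_p|x_2^0-x_3^0-4R^3|\le2\epsilon .
\label{gauge}
\end{equation}
If $x_1^0\ge2$, the first inequality gives $\nu_p\le2\epsilon$ and
$\nu_px_1^0\le4\epsilon$. If $x_1^0<2$, then $x_2^0<2R$, and the second
inequality gives $\nu_p\le\epsilon$. In both cases $\nu_p\le1/2$ and
$\|\nu_px^0\|_\infty\le4R\epsilon$. Now multiply the part of $r_c$ in the
mirrored gauge block by the matrix of the gauge block. This eliminates
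$\lambda$ and gives (\ref{gauge}) for $\nu_d$ and $s^0$. The same bounds
follow for them, and so (\ref{end}) holds.

Finally, consider the last point with $\max\{\nu_p,\nu_d\}=1$. After it,
$\nu_p,\nu_d<1$. As we approach it from the later side, $\eta$ or $\xi$ tends
to infinity. Lemma~\ref{box} therefore applies to a part of the trajectory
that begins shortly after this point.
\end{proof}

We can now state the main result. Call a pair $(u,v)>0$ {\it hard} for a
linear program if, for all $\zeta_p,\zeta_d>0$ and all $\lambda^0$, every
trajectory from $(\zeta_pu,\lambda^0,\zeta_dv)$ to a $1$-solution that
satisfies Assumptions 1 and 2 has at least $2^\ell/d$ arcs.

\begin{theorem}
For all integers $\ell,G\ge1$ and all $\theta\in(0,1)$, there is a rational
matrix $A$ of full row rank with $n=(2G+1)(10\ell+8)$ columns and the
following properties.
\begin{itemize}
\item[(a)] For every pair $(u,v)>0$, there are $b$ and $c$ for which $(u,v)$
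is hard.
\item[(b)] For every probability distribution on the pairs $(u,v)>0$, there
are $b$ and $c$ for which $(u,v)$ is hard with probability at least
$1-3(5/6)^G$.
\end{itemize}
In both cases $b$ and $c$ are rational, and the linear program and its dual
are strictly feasible.
\label{thm2}
\end{theorem}
\begin{proof}
Take the program constructed above and divide $b$ and $c$ by $\epsilon$. A
$1$-solution of the new program, multiplied by $\epsilon$, is an
$\epsilon$-solution of the old one. By Lemma~\ref{matched}, every matching
pair is hard for the new program.

For (a), let $R$ bound the two spreads. Select in each residual block of the
first half a group in which $u$ attains its maximum over the block, and do
the same for $v$ in the second half.

For (b), choose $R$ so that the probability that one of the spreads exceeds
$R$ is at most $(5/6)^G$. Select the $2G$ groups independently and uniformly
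at random. A fixed pair with spreads at most $R$ fails to match with
probability at most $2(5/6)^G$. By averaging, there is a selection for which
the random pair fails to match with probability at most $3(5/6)^G$.
\end{proof}

\begin{remark}
In (a), we may take $G=1$ and $n=30\ell+24$. In (b), the choice $G=32$ gives
$2^{\Omega(n)}/d$ iterations with probability at least $0.99$. The choice
$G=\ell$ gives $2^{\Omega(\sqrt n)}/d$ iterations with probability
$1-2^{-\Omega(\sqrt n)}$, so polynomially many restarts from the same
distribution do not help either. By Proposition~\ref{onestep}, the order of
the quantifiers is necessary: $b$ and $c$ cannot be chosen before $(u,v)$.
\end{remark}

\section{Implementation details covered by the bound}

This section checks the hypotheses of Theorem~\ref{thm2} against common
design choices.

\subsection{Search directions and step sizes}

Suppose that a direction satisfies $A\Delta x=-\chi_pr_b$ and
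$A^{\T}\Delta\lambda+\Delta s=-\chi_dr_c$. Step sizes $\alpha_p$ and
$\alpha_d$ multiply the residuals by $1-\chi_p\alpha_p$ and
$1-\chi_d\alpha_d$. Assumption 2 holds whenever these factors are
nonnegative. The complementarity equation plays no role, so all centering
parameters, correctors and weights are allowed. Along the ellipses of
\cite{yang18}, the residuals are multiplied by $1-\sin(\alpha)$. The first
algorithm of \cite{yang18} is thus covered, for every rule that selects the
centering parameter and the step size, provided that the arcs it traverses
stay in $\F_1(\theta)$.

\subsection{Checking centrality only at the iterates}

For the ordinary Newton step, Assumption 1 follows from centrality of the
iterates. Let $s\circ\Delta x+x\circ\Delta s=\sigma\mu e-x\circ s$ with
$\sigma\ge0$, and let $(x^+,s^+)$ be obtained with a common step size
$\alpha\in[0,1]$. At the fraction $t$ of the step, the vector of products is
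\[
(1-t)^2\,x\circ s+t(1-t)\bigl((2-\alpha)\,x\circ s+\alpha\sigma\mu e\bigr)
+t^2\,x^+\circ s^+ .
\]
If both endpoints lie in $\F_1(\theta)$, each term lies in the convex cone of
nonnegative vectors whose entries are at least $\theta$ times their mean. The
whole segment then lies in $\F_1(\theta)$.

\subsection{Matrix scaling and initial point selection}

Let $D$ be a positive diagonal matrix. Starting from multiples of $e$ after
replacing $A$ by $AD$ amounts to taking $u=De$ and $v=D^{-1}e$ in the
original variables. Theorem~\ref{thm2} therefore covers every deterministic
or randomized rule that computes $D$ from $A$. The multipliers $\zeta_p$ and
$\zeta_d$ may depend on all the data.

Mehrotra's initial point \cite{mehrotra92} depends on $b$ and $c$ in a
different way. When it is computed after the scaling $D$, it has the form
\begin{equation}
x^0=\tilde x+\zeta_pDe>0,\qquad s^0=c-A^{\T}\lambda^0+\zeta_dD^{-1}e>0,
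\label{mehrotra}
\end{equation}
where $\tilde x$ minimizes $\|D^{-1}x\|$ subject to $Ax=b$, and
$\zeta_p,\zeta_d\ge0$.

\begin{corollary}
For pairs $(u,v)=(De,D^{-1}e)$, both parts of Theorem~\ref{thm2} remain true
if the initial points in the definition of hardness are replaced by those of
the form (\ref{mehrotra}).
\end{corollary}
\begin{proof}
It suffices to prove the analogue of Lemma~\ref{matched} when
$(De,D^{-1}e)$ matches. By Assumptions 1 and 2, $(x,s)$ is an
$(f,g,\mu)$-point with $f=\nu_p\zeta_pDe$ and $g=\nu_d\zeta_dD^{-1}e$. We
apply Lemma~\ref{box} with $\tau_p=\tau_d=1$. In the gauge block,
\[
\tilde x_3=-4R^3D_{33}^2/(D_{22}^2+D_{33}^2)\le-2R .
\]
Since $x_3^0>0$, we have $\zeta_pD_{33}>2R$. All entries of $\zeta_pDe$ thus
exceed $2$, and $\eta>1$ at the initial point. At an $\epsilon$-solution, the
first row of the gauge block shows that one entry of $f$ is at most
$\epsilon$, and its mirror shows the same for $g$. Hence
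$\|f\|_\infty,\|g\|_\infty\le R\epsilon$, and (\ref{end}) holds.
\end{proof}

\subsection{The homogeneous self-dual embedding}

The iterates of the embedding of Ye, Todd and Mizuno \cite{ytm94} satisfy
\[
Ax-\tau b=\vartheta r_b^0,\qquad A^{\T}\lambda+s-\tau c=\vartheta r_c^0,
\]
where $\tau,\vartheta>0$ start at one. The point $(x,\lambda,s)/\tau$
satisfies Assumption 2 with $\nu_p=\nu_d=\vartheta/\tau$, and division by
$\tau$ maps segments to segments. If all $n+1$ complementary products of the
embedding are at least $2\theta$ times their mean, this point lies in
$\F_1(\theta)$. Theorem~\ref{thm2} therefore also bounds the number of
segments needed in a wide neighborhood of the embedding.

\section{Conclusions}

For algorithms that stay in a wide neighborhood, the gap safeguard can turn
three iterations into exponentially many. This confirms, in the worst case,
that it is the obstacle described in \cite{yang18}. Its removal nevertheless
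gives no iteration bound polynomial in the dimension, as long as the
residuals stay on their initial rays and the scaling is computed from the
matrix. Arcs of bounded order, separate step sizes and random initial points
do not change this conclusion. Our results leave open the algorithms that
scale with the help of $b$ and $c$, change the direction of the residuals
during the run, or leave the wide neighborhood.

\end{document}
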